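# MEB Validity with an Unknown Number of Byzantine Clients: A Sharp Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

An aggregation rule satisfies $c$-MEB validity if its output lies in the minimum enclosing ball (MEB) of the honest vectors, enlarged by the factor $c$. Cambus, Melnyk, Milentijević and Schmid obtain $c<\sqrt2$ from a known bound $t<n/2$ on the number of Byzantine clients. We determine how far the factor can drop when the actual number $f$ of faults is unknown and possibly much smaller.

We first prove a lower bound that links different values of $f$. Already in the plane, the factors $c_1,c_2,c_3$ that one rule achieves at fault counts with $f_1+f_2+f_3=n+3$ satisfy $\sum_i\arccos(1/c_i)\ge\pi/2$. We then give a single rule with factor
$$\frac{1}{\cos(\pi f/2n)}$$
for all $f<n/2$ simultaneously, in every dimension. As $n\to\infty$, it meets every one of these lower bounds with equality. Hence it cannot be improved at one fault fraction without a loss at another. We also characterize all attainable guarantees in the plane, and give a rule that retains the guarantee of the geometric median while keeping the factor below $2$.

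## 1 Introduction

A server in federated learning has to combine the updates of $n$ clients, some of which may be Byzantine. A validity condition says where the result may lie, given the honest updates. Cambus, Melnyk, Milentijević and Schmid [1] proposed $c$-MEB validity, under which the output must be within $c$ radii of the center of the honest minimum enclosing ball. Their MinMax-MEB rule achieves $c<\sqrt2$ in every dimension when $n>2t$. Among the limitations of their work, they list the need to know $t$ and the uncertain tightness of the factor.

These two limitations are connected. A server that only trusts an honest majority must set $t$ close to $n/2$, even if most executions have few faults. One would like the guarantee to improve automatically in those executions. The geometric median behaves in this way: with a fraction $\varepsilon=f/n$ of faults, its factor is at most $(1-\varepsilon)/\sqrt{1-2\varepsilon}$ [3]. However, this bound diverges as $\varepsilon\to1/2$.

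We show that no rule has both this guarantee and the factor $\sqrt2$. The trade-off takes a simple form once each factor is written as $c=1/\cos\varphi$: at any three fault fractions that sum to $1$, the angles $\varphi$ must sum to at least $\pi/2$. The choice $\varphi=\pi\varepsilon/2$ satisfies all these constraints with equality. Although the constraints come from planar examples, this choice is attainable in every dimension.

**Our contributions:**

1. **A lower bound across fault counts.** We prove the three-angle inequality in Section 4. For $n=2t+1$, it implies that a rule with exact MEB validity under four faults has factor at least $\sqrt2$ under $t$ faults. In the plane, the inequality characterizes the attainable guarantees.

2. **A matching rule in every dimension.** In Section 5, we achieve the factor $1/\cos(\pi f/2n)$ without knowledge of $f$ or $t$. The proof deforms a hypothetical counterexample by letting points on a sphere attract each other.

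3. **The cost of matching the geometric median.** In Section 6, we show that a rule with the guarantee of the geometric median has worst-case factor at least $9/(4\sqrt2)\approx1.59$. We construct such a rule with factor below $2$.

4. **Interpolation between guarantees.** In Section 7, we show that every attainable guarantee remains attainable when its angles are averaged with $\pi\varepsilon/2$.

| $f/n$ | $0$ | $0.1$ | $1/4$ | $1/3$ | $0.4$ | $0.45$ | $\to1/2$ |
|---|---|---|---|---|---|---|---|
| MinMax-MEB with maximal $t$ [1] | 1.414 | 1.414 | 1.414 | 1.414 | 1.414 | 1.414 | 1.414 |
| Geometric median [3] | 1 | 1.006 | 1.061 | 1.155 | 1.342 | 1.739 | $\infty$ |
| **Theorem 5.5** | 1 | 1.012 | 1.082 | 1.155 | 1.236 | 1.315 | 1.414 |
| **Theorem 6.2** | 1 | 1.006 | 1.061 | 1.155 | 1.342 | 1.636 | 2 |

*Table 1: Dimension-free factors of rules that assume only an honest majority.*

## 2 Background and Related Work

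**Validity conditions for vector aggregation.** Convex validity requires $n>(d+1)t$ in dimension $d$ [4], which motivated the relaxation in [1]. The bound stated there equals $2/\sqrt3$ in the plane and approaches $\sqrt2$ in high dimension. Milentijević and Schmid [2] subsequently proved that if every $q$ balls of a finite family intersect, then all of them intersect after inflation by $\sqrt{q/(q-1)}$. This gives the same factor for MEB validity when $n>qt$. Both works fix $t$ and inflate all candidate balls equally.

**Robust estimation.** The closest earlier guarantee that holds for all $f$ at once is Minsker's [3, Lemma 2.1(a)]. If a ball of radius $r$ misses at most a fraction $\varepsilon<1/2$ of the points, then their geometric median is within $r(1-\varepsilon)/\sqrt{1-2\varepsilon}$ of its center. Hsu and Sabato [5] study related approximation factors for procedures based on median distances. Our factor $1/\cos(\pi\varepsilon/2)$ is smaller than Minsker's for $\varepsilon>1/3$. Since $\sin^2(\pi\varepsilon/2)\le\varepsilon$ on $[0,1/2]$, it is also smaller than the factor from [2], even when the latter is tuned to $t=f$.

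**Plurality points.** Aronov, de Berg, Gudmundsson and Horton [6] introduced $\beta$-plurality points in spatial voting and showed that the best $\beta$ in the plane is $\sqrt3/2$. Filtser and Filtser [7] conjectured the same value in every dimension. By [7, Corollary 3], a point $y$ is a $\beta$-plurality point exactly when, for every $z\ne y$, the open ball of radius $\beta\|y-z\|$ around $z$ contains at most half of the voters. This corresponds to a factor $1/\beta$ that does not depend on $f$. Centerpoint theorems for cones of one fixed angle appear in [8].

**Techniques.** Our lower bound uses three tangent disks. The symmetric case appears in [1, 6], and we tie the unequal radii to unequal fault counts. The reduction to balanced directions in Lemma 4.6 is standard and is also used in [2]. The radial vector fields of Section 5 are inspired by first-variation arguments for stationary geodesic nets [9].

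## 3 Model

We use the client-server model of [1]. The server receives $p_1,\dots,p_n\in\mathbb R^d$ and outputs a vector $y$. An unknown set $H\subseteq[n]$ of clients is honest, and the other $f=n-|H|<n/2$ clients send arbitrary vectors. Rules are deterministic. Randomization does not help, since replacing a random output by its mean does not increase its expected distance to any point.

We write $B(C,r)$ for a closed Euclidean ball and $\angle(u,x)\in[0,\pi]$ for the angle between two unit vectors. For $T\subseteq[n]$, let $B(C_T,r_T)$ be the minimum enclosing ball of $\{p_j:j\in T\}$. We call $T$ a *majority set* if $|T|>n/2$. Any two majority sets intersect.

**Definition 3.1 ($c$-MEB validity [1]).** For $c\ge1$, an output $y$ satisfies $c$-MEB validity if $\|y-C_H\|\le c\,r_H$. The case $c=1$ is *exact* MEB validity.

**Definition 3.2 (Profile).** A *profile* is a continuous nondecreasing function $\varphi:[0,\frac12)\to[0,\frac\pi2)$. We write $\varphi(\frac12)$ for its limit at $\frac12$.

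**Definition 3.3 (Adaptive MEB validity).** A rule *attains* $\varphi$ in $\mathbb R^d$ if, for all $n$, all inputs and all honest sets with $f<n/2$,
$$\|y-C_H\|\le\frac{r_H}{\cos\varphi(f/n)}.$$

A profile that lies above an attainable one is attainable as well. Our main object is the *linear profile*
$$\sigma(\varepsilon)=\frac{\pi\varepsilon}{2}.$$

## 4 Necessary conditions for adaptive MEB validity

In this section, we first prove the lower bound. We then restate attainability in terms of spherical caps and settle the planar case. For a unit vector $u$ and $0<\theta<\pi/2$, let
$$B_{u,\theta}=B\left(\frac{u}{\cos\theta},\ \tan\theta\right).$$

**Lemma 4.1.**

(i) *A unit vector $x$ with $\angle(u,x)\le\theta$ lies in $B_{u,\theta}$. It lies on the boundary if $\angle(u,x)=\theta$.*

(ii) *Let $B_{u_i,\theta_i}=B(C_i,r_i)$ for $i\in[m]$, and let $0\in\operatorname{Conv}\{u_1,\dots,u_m\}$. Then every $y\in\mathbb R^d$ satisfies $\|y-C_i\|\ge r_i/\sin\theta_i$ for some $i$.*

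*Proof.* Part (i) follows from
$$\left\|x-\frac{u}{\cos\theta}\right\|^2=\tan^2\theta+2\left(1-\frac{\langle x,u\rangle}{\cos\theta}\right).$$
For (ii), some $i$ has $\langle y,u_i\rangle\le0$. Then $\|y-C_i\|\ge\|C_i\|=r_i/\sin\theta_i$. ∎

We will also use that a subset of a ball containing two antipodal boundary points has this ball as its MEB.

**Theorem 4.2 (Three-angle inequality).** *Let $d\ge2$, and let $f_1,f_2,f_3<n/2$ be integers with sum $n+3$. Suppose that, for each $i$, a rule satisfies $c_i$-MEB validity whenever exactly $f_i$ clients are faulty. Then*
$$\arccos\frac1{c_1}+\arccos\frac1{c_2}+\arccos\frac1{c_3}\ge\frac\pi2 .$$

*Proof.* Any two of the $f_i$ sum to at most $n-1$, so each is at least $4$. Suppose the inequality fails. Then $\sum_i\arcsin(1/c_i)>\pi$, so we can choose angles $0<\theta_i<\arcsin(1/c_i)$ with sum $\pi$.

Divide a unit circle centered at the origin into three closed arcs of lengths $2\theta_1,2\theta_2,2\theta_3$. Let $u_i$ be the midpoint of arc $i$, and let $a_i$ be the division point that is not on arc $i$. The gaps between consecutive midpoints are $\theta_i+\theta_j<\pi$, so $0\in\operatorname{Conv}\{u_1,u_2,u_3\}$.

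For $\{i,j,k\}=\{1,2,3\}$, the points $a_j$ and $a_k$ lie on the boundary of $B_i=B_{u_i,\theta_i}$. Let $b_i$ be the point of $B_i$ antipodal to one of them. Place $f_i-2$ clients at each $a_i$ and one client at each $b_i$. This uses $(n+3)-6+3=n$ clients.

Let $H_i$ consist of the clients placed at $a_j$, $a_k$ and $b_i$. It omits exactly $f_i$ clients, and its MEB is $B_i$. The rule returns the same $y$ whichever $H_i$ is honest. By Lemma 4.1(ii), its factor for some $H_i$ is at least $1/\sin\theta_i>c_i$, a contradiction. ∎

The fault counts $(4,t,t)$ give the following consequence.

**Corollary 4.3.** *Let $d\ge2$, $t\ge4$ and $n=2t+1$. A rule with exact MEB validity under four faults has factor at least $\sqrt2$ under $t$ faults. A rule with factor $2/\sqrt3$ under $t$ faults has factor at least $2/\sqrt3$ already under four faults.*

Thus any rule that achieves the planar bound of [1] at $n=2t+1$ gains nothing in the worst case when only four clients are faulty.

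**Corollary 4.4.** *If $\varphi$ is attainable in $\mathbb R^d$ with $d\ge2$, then*
$$\varphi(\varepsilon_1)+\varphi(\varepsilon_2)+\varphi(\varepsilon_3)\ge\frac\pi2\quad\text{for all }\varepsilon_1,\varepsilon_2,\varepsilon_3\in[0,\tfrac12]\text{ with sum }1.\tag{1}$$

*Proof.* For rational $\varepsilon_i<1/2$, apply Theorem 4.2 with $f_i=\varepsilon_in+1$, and let $n\to\infty$ through multiples of a common denominator. The remaining triples follow by continuity. ∎

Next, we show that every lower bound comes from a system of spherical caps.

**Definition 4.5 (Obstruction).** Let $T_1,\dots,T_m\subseteq[n]$ be majority sets, and put $\varepsilon_i=1-|T_i|/n$. Angles $\theta_1,\dots,\theta_m\in(0,\pi/2)$ are *realizable* in $\mathbb R^d$ if there are a nonempty set $I\subseteq[m]$ and unit vectors $u_i$ ($i\in I$) and $x_1,\dots,x_n$ such that
$$0\in\operatorname{Conv}\{u_i:i\in I\}\qquad\text{and}\qquad\angle(u_i,x_j)\le\theta_i\quad\text{for all }i\in I,\ j\in T_i .$$
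An *obstruction* to $\varphi$ is a family of majority sets with realizable angles $\theta_i<\pi/2-\varphi(\varepsilon_i)$.

**Lemma 4.6.** *For a profile $\varphi$ and a dimension $d$, the following are equivalent.*

(a) *The profile $\varphi$ is attainable in $\mathbb R^d$.*

(b) *There is no obstruction to $\varphi$ in $\mathbb R^d$.*

(c) *For all inputs $p_1,\dots,p_n$, there is a point $y$ such that $\|y-C\|\le r/\cos\varphi(f/n)$ whenever $f<n/2$ and $B(C,r)$ contains at least $n-f$ inputs.*

*Proof.* Clearly (c) implies (a).

*(a) implies (b).* Suppose there is an obstruction, and discard the sets with index outside $I$. Place $k$ clients at each $x_j$. For every $i$, add two clients at antipodal points of $B_i=B_{u_i,\theta_i}$. Let $H_i$ consist of these two clients and the $k$ copies of each $j\in T_i$.

The MEB of $H_i$ is $B_i$, and the fraction $\varepsilon_i^{(k)}$ of clients outside $H_i$ tends to $\varepsilon_i$ as $k\to\infty$. For large $k$, continuity gives $\varepsilon_i^{(k)}<1/2$ and $\sin\theta_i<\cos\varphi(\varepsilon_i^{(k)})$ for all $i$. By Lemma 4.1(ii), every output violates validity for some $H_i$.

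*(b) implies (c).* We must show that the inflated balls in (c) have a common point. Constraints with $r=0$ follow from those with $r>0$. By compactness, it suffices to treat finitely many balls $B(C_i,r_i)$ with $r_i>0$, where ball $i$ contains the inputs of a majority set $T_i$. Let $y$ minimize
$$\max_i\ \frac{\|y-C_i\|\cos\varphi(\varepsilon_i)}{r_i},$$
and suppose the minimum exceeds $1$. Keep only the indices that attain the maximum, and put
$$u_i=\frac{C_i-y}{\|C_i-y\|},\qquad \theta_i=\arcsin\frac{r_i}{\|C_i-y\|}<\frac\pi2-\varphi(\varepsilon_i).$$

The origin lies in the convex hull of these $u_i$. Otherwise, some direction has positive inner product with all of them, and a small step in that direction decreases the maximum.

Let $x_j$ be the unit vector from $y$ towards $p_j$. If $p_j=y$, then $j$ lies in none of the retained sets, and we choose $x_j$ arbitrarily. The ball $B(C_i,r_i)$ lies in the cone with apex $y$, axis $u_i$ and half-angle $\theta_i$. Hence $\angle(u_i,x_j)\le\theta_i$ for $j\in T_i$, and we have found an obstruction. ∎

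**Theorem 4.7.** *A profile is attainable in $\mathbb R^2$ if and only if it satisfies (1).*

*Proof.* Necessity is Corollary 4.4. Suppose that (1) holds and that there is a planar obstruction. Since majority sets intersect,
$$\angle(u_i,u_k)\le\theta_i+\theta_k<\pi .$$
So no two of the $u_i$ are antipodal. By Carathéodory's theorem, three of them, say $u_1,u_2,u_3$, contain the origin in their convex hull. Their pairwise angles sum to $2\pi$, which gives $\theta_1+\theta_2+\theta_3\ge\pi$.

No $j$ belongs to $T_1\cap T_2\cap T_3$, because $x_j$ would have positive inner product with $u_1$, $u_2$ and $u_3$. Thus $\varepsilon_1+\varepsilon_2+\varepsilon_3\ge1$. Monotonicity and (1) give $\sum_i\varphi(\varepsilon_i)\ge\pi/2$. Hence $\theta_1+\theta_2+\theta_3<\pi$, a contradiction. ∎

## 5 Optimal algorithm for adaptive MEB validity

The linear profile satisfies every instance of (1) with equality. In this section, we prove that it is attainable in all dimensions. The rule modifies MinMax-MEB by inflating each candidate ball according to the number of clients it omits.

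> **Algorithm 1: Adaptive-MEB**
>
> 1. For every majority set $T\subseteq[n]$, compute $B(C_T,r_T)$.
> 2. Set $R_T=r_T\big/\cos\frac{\pi(n-|T|)}{2n}$.
> 3. Return a point of $\bigcap_T B(C_T,R_T)$.

We need to show that the intersection is nonempty. By Lemma 4.6, it suffices to rule out obstructions. We let the vectors $x_j$ of an obstruction attract each other so that all caps shrink while their centers continue to surround the origin. This leads to a contradiction, because the centers of small, pairwise intersecting caps lie in an open hemisphere.

**Definition 5.1 (Force).** A *force* is a function
$$F(\rho)=\int_0^\rho K(\cos s)\,ds,\qquad 0\le\rho\le\pi,$$
where $K:[-1,1]\to[0,\infty)$ is continuous, convex and nondecreasing, and $F(\rho)/\sin\rho$ is nondecreasing on $(0,\pi)$. For unit vectors $x$ and $e\ne\pm x$, the *pull* of $x$ on $e$ is
$$V_x(e)=\frac{F(\rho)}{\sin\rho}\bigl(x-\langle x,e\rangle e\bigr),\qquad\text{where }\rho=\angle(e,-x).$$
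We set $V_x(\pm x)=0$.

The pull is tangent to the sphere at $e$, points towards $x$ and has length $F(\rho)$. The main theorem uses $K=1$, that is, $F(\rho)=\rho$. Section 6 uses a second force.

The next lemma bounds the outward pull on the boundary of a cap. The term $b\langle x,v\rangle$ will be cancelled by moving the center of the cap.

**Lemma 5.2.** *Fix a force $F$, unit vectors $u,x$ and $\theta\in(0,\pi/2)$. There is a real number $b$ such that the following holds for every unit vector $v\perp u$. With*
$$e=\cos\theta\,u+\sin\theta\,v,\qquad \nu=-\sin\theta\,u+\cos\theta\,v,$$
*we have*
$$\langle V_x(e),\nu\rangle-b\langle x,v\rangle\le\begin{cases}-\frac12F(\pi-2\theta)&\text{if }\angle(u,x)\le\theta,\\[2pt] F(\theta)&\text{if }\angle(u,x)>\theta.\end{cases}$$

*Proof.* *Case 1: $\alpha=\angle(u,x)\le\theta$.* Since $\langle x,v\rangle\le\sin\alpha$,
$$\langle x,\nu\rangle=-\sin\theta\cos\alpha+\cos\theta\,\langle x,v\rangle\le\sin(\alpha-\theta)\le0 .$$
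Moreover, $\angle(e,x)\le2\theta$, so $\angle(e,-x)\ge\pi-2\theta$. Put $g=F(\pi-2\theta)/\sin2\theta$. As $F(\rho)/\sin\rho$ is nondecreasing and $\nu\perp e$,
$$\langle V_x(e),\nu\rangle\le g\langle x,\nu\rangle\le-g\sin\theta\cos\theta+g\cos\theta\,\langle x,v\rangle .$$
The first inequality also holds for $e=x$, where both sides vanish. The claim follows with $b=g\cos\theta$.

*Case 2: $\angle(u,x)>\theta$.* For $0\le s\le\theta$, let
$$e(s)=\cos s\,u+\sin s\,v,\qquad\rho(s)=\angle(e(s),-x),\qquad h(s)=\langle V_x(e(s)),e'(s)\rangle .$$
We need to bound $h(\theta)$. The arc $e(s)$ avoids $x$ and meets $-x$ at most once. The function $h$ is continuous, also at that point, because $|h|\le F(\rho)$.

At all other points we have $0<\rho<\pi$ and $|\rho'|\le1$. Differentiating $\langle x,e(s)\rangle=-\cos\rho(s)$ twice and using $e''=-e$ gives
$$h=F(\rho)\rho',\qquad\rho''=(1-\rho'^2)\cot\rho .$$
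The monotonicity of $F(\rho)/\sin\rho$ means that $F(\rho)\cot\rho\le F'(\rho)$. Therefore
$$h'=F'(\rho)\rho'^2+F(\rho)\cot\rho\,(1-\rho'^2)\le F'(\rho)=K(\cos\rho).$$

Let $\delta=\angle(u,-x)$ and $w=-\langle x,v\rangle$, so that $|w|\le\sin\delta$. Integration yields
$$h(\theta)\le h(0)+G(w),\qquad G(w)=\int_0^\theta K(\cos\delta\cos s+w\sin s)\,ds .$$
Here $h(0)$ is a multiple of $\langle x,v\rangle$ whose coefficient does not depend on $v$. The function $G$ is convex on $[-\sin\delta,\sin\delta]$, so it lies below its chord. The chord is an affine function of $w$ with constant term
$$\frac{G(\sin\delta)+G(-\sin\delta)}2=\frac12\int_{\delta-\theta}^{\delta+\theta}K(\cos s)\,ds\le\frac12\int_{-\theta}^{\theta}K(\cos s)\,ds=F(\theta).$$
The inequality holds because $K(\cos s)$ is at least $K(\cos\theta)$ on $[-\theta,\theta]$ and at most $K(\cos\theta)$ on the rest of the circle. If $\delta=0$, then $w=0$ and $G(0)=F(\theta)$ directly. Collecting the terms linear in $\langle x,v\rangle$ defines $b$. ∎

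Averaging over all clients suggests that a cap missing a fraction $\varepsilon$ of them grows at rate at most
$$D(\varepsilon,\theta)=\varepsilon F(\theta)-\frac{1-\varepsilon}2F(\pi-2\theta).\tag{2}$$
Since the pull is discontinuous, we make this precise by a compactness argument.

**Lemma 5.3.** *Fix a force and majority sets $T_1,\dots,T_m$. Let $\theta_i:[0,S]\to(0,\pi/2)$ be differentiable functions with*
$$\theta_i'(s)>D(\varepsilon_i,\theta_i(s))\qquad\text{for all }i\text{ and }s.$$
*If the angles $\theta_i(0)$ are realizable in $\mathbb R^d$, then so are the angles $\theta_i(S)$.*

*Proof.* The set of $s$ for which the angles are realizable is closed, because the sphere is compact and there are finitely many choices of $I$. Let $s$ be its maximum, and suppose $s<S$. Take a realization at $s$. After shrinking $I$, we may assume that $\sum_{i\in I}\lambda_iu_i=0$ with all $\lambda_i>0$.

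Let $L$ be the span of these $u_i$. For every unit vector $z\in L$, the numbers $\langle u_i,z\rangle$ are not all zero, and their $\lambda$-weighted sum vanishes. Hence $\max_i\langle u_i,z\rangle>0$, and by compactness this maximum is bounded away from zero. By separation, the origin therefore stays in the convex hull under all sufficiently small perturbations of the $u_i$ within $L$.

We may also assume that all $x_j$ lie in $L$. If $j\in T_i$ for some $i\in I$, project $x_j$ onto $L$ and normalize. The projection is nonzero, and the positive inner products $\langle u_i,x_j\rangle$ do not decrease. Replace every other $x_j$ by an arbitrary unit vector of $L$.

Let $b_{ik}$ be the number given by Lemma 5.2 for $u_i$, $x_k$ and $\theta_i(s)$. Define the tangent vectors
$$\dot x_j=\frac1n\sum_{k=1}^nV_{x_k}(x_j),\qquad \dot u_i=\frac1n\sum_{k=1}^nb_{ik}\bigl(x_k-\langle x_k,u_i\rangle u_i\bigr).$$
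They lie in $L$. For $\eta>0$, move $x_j$ and $u_i$ to the normalizations of $x_j+\eta\dot x_j$ and $u_i+\eta\dot u_i$.

Consider a tight constraint, that is, $i\in I$ and $j\in T_i$ with $\angle(u_i,x_j)=\theta$, where $\theta=\theta_i(s)$. Write $x_j=\cos\theta\,u_i+\sin\theta\,v$ and define $\nu$ as in Lemma 5.2. Then $u_i=\cos\theta\,x_j-\sin\theta\,\nu$, so
$$\langle\dot u_i,x_j\rangle+\langle u_i,\dot x_j\rangle=\sin\theta\,\bigl(\langle\dot u_i,v\rangle-\langle\dot x_j,\nu\rangle\bigr).$$
The derivative of the angle at $\eta=0$ is therefore
$$\langle\dot x_j,\nu\rangle-\langle\dot u_i,v\rangle=\frac1n\sum_{k=1}^n\Bigl(\langle V_{x_k}(x_j),\nu\rangle-b_{ik}\langle x_k,v\rangle\Bigr).$$
By Lemma 5.2, each term with $k\in T_i$ is at most $-\frac12F(\pi-2\theta)$. Since $F\ge0$, every other term is at most $F(\theta)$. So the derivative is at most $D(\varepsilon_i,\theta)<\theta_i'(s)$.

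For small $\eta$, each tight constraint thus holds with the angle $\theta_i(s+\eta)$. The other constraints hold by continuity, and the origin remains in the convex hull. This contradicts the maximality of $s$. ∎

**Lemma 5.4.** *Let $\varphi$ be a profile. Suppose that some force satisfies $D(\varepsilon,\theta)<0$ whenever $0\le\varepsilon<1/2$ and $0<\theta<\pi/2-\varphi(\varepsilon)$. Then $\varphi$ is attainable in every dimension.*

*Proof.* Suppose there is an obstruction with angles $\theta_i$. The function $D(\varepsilon_i,\cdot)$ is continuous and negative on $[\theta_i/4,\theta_i]$. For sufficiently large $S$, the functions
$$\theta_i(s)=\left(1-\frac{3s}{4S}\right)\theta_i$$
therefore satisfy the hypothesis of Lemma 5.3. Hence the angles $\theta_i/4<\pi/8$ are realizable.

Since majority sets intersect, any two centers $u_i,u_k$ of this realization have angle less than $\pi/4$. All their inner products are positive, so their convex hull cannot contain the origin. Thus there is no obstruction, and Lemma 4.6 applies. ∎

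**Theorem 5.5.** *For all $n$ and $d$, Algorithm 1 returns a point. If exactly $f<n/2$ clients are faulty, this point satisfies $c$-MEB validity with*
$$c=\frac1{\cos(\pi f/2n)}.$$

*Proof.* The function $F(\rho)=\rho$ is a force with $K=1$, since $\rho/\sin\rho$ increases on $(0,\pi)$. For this force, (2) becomes
$$D(\varepsilon,\theta)=\theta-\frac\pi2(1-\varepsilon)=\theta-\left(\frac\pi2-\sigma(\varepsilon)\right).\tag{3}$$
By Lemma 5.4, $\sigma$ is attainable. By Lemma 4.6(c), the intersection in Algorithm 1 is nonempty. The honest set is one of the sets $T$, which gives the bound. ∎

**Theorem 5.6 (Optimality).** *Let $\varphi$ be attainable in $\mathbb R^d$ with $d\ge2$. For every $\varepsilon\in[0,\frac12]$ and $\varepsilon'=(1-\varepsilon)/2$,*
$$\varphi(\varepsilon')-\sigma(\varepsilon')\ge\tfrac12\bigl(\sigma(\varepsilon)-\varphi(\varepsilon)\bigr).$$
*In particular, $\varphi\le\sigma$ implies $\varphi=\sigma$. Among attainable profiles with $\varphi(0)=0$, the smallest possible supremum of the factor is exactly $\sqrt2$.*

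*Proof.* Apply (1) to $(\varepsilon,\varepsilon',\varepsilon')$ and subtract $\sigma(\varepsilon)+2\sigma(\varepsilon')=\pi/2$. If $\varphi(0)=0$, the case $\varepsilon=0$ gives $\varphi(\frac12)\ge\pi/4$. The profile $\sigma$ achieves equality. ∎

Like MinMax-MEB, Algorithm 1 enumerates exponentially many subsets. An arbitrarily small loss in the factor avoids this.

**Corollary 5.7.** *For $\delta>0$ and $k=\lceil\delta^{-2}\rceil$, there is an explicit feasible system of at most $n^{k+1}$ ball constraints whose solutions have factor at most $1/\cos(\pi f/2n)+3\delta$ for all $f<n/2$.*

*Proof.* Let $Z$ be the set of averages of $k$ inputs, with repetition allowed. For $z\in Z$, let $r_f(z)$ be the $(n-f)$-th smallest distance from $z$ to an input. Write $c_f=1/\cos(\pi f/2n)$. The system
$$\|y-z\|\le c_f\,r_f(z)\qquad(z\in Z,\ f<n/2)$$
is feasible by Theorem 5.5 and Lemma 4.6(c).

We apply Maurey's sampling argument [10]. The center $C_H$ is a convex combination of honest inputs. Draw $k$ of them independently according to these weights. Their average $z$ satisfies $\mathbb E\|z-C_H\|^2\le r_H^2/k$. So some $z\in Z$ has $\|z-C_H\|\le\delta r_H$, and hence $r_f(z)\le(1+\delta)r_H$. Since $c_f<2$, every solution satisfies
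$$\|y-C_H\|\le\bigl(c_f(1+\delta)+\delta\bigr)r_H\le(c_f+3\delta)r_H .\qquad∎$$

## 6 Rules matching the geometric median

Minsker's bound for the geometric median corresponds to the profile
$$\mu(\varepsilon)=\arcsin\frac{\varepsilon}{1-\varepsilon}.$$
This function is strictly convex and agrees with $\sigma$ at $0$ and $1/3$. It is therefore smaller than $\sigma$ on $(0,\frac13)$ and larger beyond. We first show that its advantage is incompatible with the worst-case factor $\sqrt2$.

**Theorem 6.1.** *Let $\varphi$ be attainable in $\mathbb R^d$ with $d\ge2$. If $\varphi(\frac14)\le\mu(\frac14)$, then the supremum of its factor is at least $9/(4\sqrt2)$. In the plane, some attainable $\varphi\le\mu$ achieves this value.*

*Proof.* Put $\mu^*=\pi/2-2\arcsin\frac13$, so that $\cos\mu^*=4\sqrt2/9$ and $\mu^*>\pi/4$. Inequality (1) for $(\frac14,\frac14,\frac12)$ gives $\varphi(\frac12)\ge\mu^*$.

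For the second claim, we check (1) for $\min\{\mu,\mu^*\}$ and apply Theorem 4.7. If none of the three values is truncated, convexity bounds their sum from below by $3\mu(\frac13)=\pi/2$. If exactly one is truncated, the other two fractions sum to at least $\frac12$, and the sum is at least $\mu^*+2\mu(\frac14)=\pi/2$. If two or more are truncated, it is at least $2\mu^*>\pi/2$. ∎

The divergence of Minsker's bound can be removed in every dimension, with no loss at any fault fraction.

**Theorem 6.2.** *In every dimension, a single rule satisfies $c(f/n)$-MEB validity for all $f<n/2$, where*
$$c(\varepsilon)=\begin{cases}\dfrac{1-\varepsilon}{\sqrt{1-2\varepsilon}}&\text{if }\varepsilon\le\sqrt2-1,\\[10pt]\dfrac{2\varepsilon}{1-\varepsilon}&\text{if }\varepsilon\ge\sqrt2-1.\end{cases}$$
*This factor is less than $2$ and never exceeds Minsker's bound.*

*Proof.* Take $K(z)=\max\{z,0\}$, so that $F(\rho)=\sin\min\{\rho,\pi/2\}$. The ratio $F(\rho)/\sin\rho$ equals $1$ up to $\pi/2$ and increases afterwards, so $F$ is a force. With $q=\varepsilon/(1-\varepsilon)$, equation (2) gives
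$$\frac{D(\varepsilon,\theta)}{1-\varepsilon}=\begin{cases}q\sin\theta-\frac12&\text{if }\theta\le\pi/4,\\[2pt](q-\cos\theta)\sin\theta&\text{if }\theta\ge\pi/4.\end{cases}$$
If $q\le1/\sqrt2$, this is negative for $0<\theta<\arccos q$. If $q\ge1/\sqrt2$, it is negative for $0<\theta<\arcsin\frac1{2q}$. The two thresholds agree at $q=1/\sqrt2$, which corresponds to $\varepsilon=\sqrt2-1$.

Lemma 5.4 now gives the factors $1/\sqrt{1-q^2}$ and $2q$, respectively. Finally, $2q<2$ and $2q\le1/\sqrt{1-q^2}$. ∎

## 7 Relations between profiles

The deformation argument also produces new attainable profiles from known ones.

**Theorem 7.1.** *If $\varphi$ is attainable in $\mathbb R^d$, then so is $(1-\tau)\varphi+\tau\sigma$ for every $\tau\in[0,1]$.*

*Proof.* The cases $\tau=0$ and $\tau=1$ are known, so let $0<\tau<1$. Suppose the mixed profile has an obstruction with angles $\theta_i$. Put $\alpha_i=\pi/2-\sigma(\varepsilon_i)$ and $\beta_i=\pi/2-\varphi(\varepsilon_i)$. Choose $\kappa\in(0,1)$ such that $\theta_i\le\kappa(\tau\alpha_i+(1-\tau)\beta_i)$ for all $i$. For $0\le s\le S=-\log(1-\tau)$, define
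$$\theta_i(s)=\kappa\Bigl(\alpha_i+(1-\tau)\exp(s)\,(\beta_i-\alpha_i)\Bigr).$$
This is $\kappa$ times a convex combination of $\alpha_i$ and $\beta_i$, so it lies in $(0,\pi/2)$. The angles $\theta_i(0)\ge\theta_i$ are realizable. For the force $F(\rho)=\rho$, equation (3) gives
$$\theta_i'(s)=\theta_i(s)-\kappa\alpha_i>\theta_i(s)-\alpha_i=D(\varepsilon_i,\theta_i(s)).$$
By Lemma 5.3, the angles $\theta_i(S)=\kappa\beta_i<\beta_i$ are realizable. They form an obstruction to $\varphi$, contradicting Lemma 4.6. ∎

Inequality (1) gives the trade-off $\varphi(0)+2\varphi(\frac12)\ge\pi/2$ between few and many faults. Theorem 5.5 attains the end of this trade-off with factors $(1,\sqrt2)$. Theorem 7.1 reduces the rest of it to the other end, where both factors are $2/\sqrt3$.

**Corollary 7.2.** *Let $d\ge2$, and suppose every finite multiset in $\mathbb R^d$ has a $\frac{\sqrt3}2$-plurality point, as conjectured in [7]. Then a concave profile is attainable in $\mathbb R^d$ if and only if $\varphi(0)+2\varphi(\frac12)\ge\pi/2$.*

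*Proof.* Necessity follows from (1). By the characterization recalled in Section 2, the hypothesis is statement (c) of Lemma 4.6 for the constant profile $\pi/6$. This settles the case $\varphi(0)\ge\pi/6$.

Otherwise, choose $\tau$ with $(1-\tau)\pi/6=\varphi(0)$. The affine profile $\ell=(1-\tau)\pi/6+\tau\sigma$ is attainable by Theorem 7.1, and $\ell(0)+2\ell(\frac12)=\pi/2$. Thus $\ell\le\varphi$ at both endpoints, and by concavity everywhere. ∎

## 8 Conclusion

**Summary.** The MEB guarantees of one rule at different fault counts are linked by a three-angle inequality. In the plane, this is the only constraint on a profile. In every dimension, the factor $1/\cos(\pi f/2n)$ is attainable for all $f<n/2$ at once, and its profile meets every instance of (1) with equality. In particular, once the factor is required to approach $1$ as $f/n\to0$, the constant $\sqrt2$ of [1] is exactly optimal in every dimension $d\ge2$.

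**Limitations.** The optimality in Theorem 5.6 is Pareto optimality among profiles that hold for all $n$. A rule designed for a single fault fraction, or for one fixed $n$, can do better there. For $d\ge3$, we do not characterize all attainable profiles, and Theorems 6.1 and 6.2 leave a gap between $9/(4\sqrt2)$ and $2$. Corollary 7.2 is conditional, and no other result depends on its hypothesis. Finally, the system in Corollary 5.7 has polynomial size only for fixed $\delta$.

## References

[1] M. Cambus, D. Melnyk, T. Milentijević and S. Schmid. Practical validity conditions for Byzantine-tolerant federated learning. arXiv:2605.15887, 2026.

[2] T. Milentijević and S. Schmid. Fast multidimensional approximate agreement with optimal resilience using ball validity. arXiv:2609.07599, 2026.

[3] S. Minsker. Geometric median and robust estimation in Banach spaces. *Bernoulli* 21(4):2308–2335, 2015.

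[4] H. Mendes, M. Herlihy, N. Vaidya and V. K. Garg. Multidimensional agreement in Byzantine systems. *Distributed Computing* 28(6), 2015.

[5] D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. *Journal of Machine Learning Research* 17, 2016.

[6] B. Aronov, M. de Berg, J. Gudmundsson and M. Horton. On β-plurality points in spatial voting games. *SoCG*, 7:1–7:15, 2020.

[7] A. Filtser and O. Filtser. Plurality in spatial voting games with constant β. arXiv:2005.04799, 2020.

[8] J. Erickson, F. Hurtado and P. Morin. Centerpoint theorems for wedges. *Discrete Mathematics and Theoretical Computer Science* 11(1):45–54, 2009.

[9] W. K. Allard and F. J. Almgren, Jr. The structure of stationary one dimensional varifolds with positive density. *Inventiones Mathematicae* 34:83–97, 1976.

[10] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.
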